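# A Cube-Root Law for Delayed Curvature in Self-Concordant Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the split-client model of Chayti and Jaggi, gradients are available at once, while a factorized Hessian takes $\tau$ gradient times to arrive. Their $\sqrt\tau$ speedup assumes a Lipschitz Hessian, which excludes the barriers of interior-point methods. We show that on self-concordant functions the best dimension-free deterministic speedup is $\tau^{1/3}$, up to a factor $\log\tau$. Our main result is that every deterministic method needs wall-clock time $\Omega(\tau+\tau^{2/3}\sqrt{S_0})$, where $S_0=\langle\nabla f(x_0),x_0-x^\star\rangle$, however many curvature jobs it keeps in flight. For a barrier with parameter $\nu\gtrsim\tau^{2/3}$, halving the optimality gap takes time $\Omega(\tau^{2/3}\sqrt\nu)$. The hard instance is explicit and is built from chains of relative entropies. A method that waits for a single curvature client attains the first bound within $O(\log\tau)$.

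## 1 Introduction

A Newton step usually spends most of its time forming and factorizing the Hessian. Chayti & Jaggi (2025) model this with two clients: one returns gradients immediately, and the other returns curvature after a delay $\tau$. For cubic regularization they prove a wall-clock speedup of order $\sqrt\tau$ over the method that waits at every step.

Their argument uses a Hessian that is Lipschitz in a fixed norm, so that the error of an old Hessian grows linearly with the distance travelled. Interior-point methods, whose running time is typically dominated by factorizations, have no such norm. They work with self-concordant functions, whose Hessian can change by a constant factor at every step. The usual estimate then allows the error to grow exponentially with age, which suggests that one factorization supports only $O(\log\tau)$ steps.

This leads to our question: *how much of the split-client speedup survives in the affine-invariant setting, and can more curvature clients restore the rest?*

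We make three **contributions**:

1. **A lower bound for every delay schedule.** A curvature job of duration $\tau_i$ is worth at most $O(\tau_i^{1/3})$ path-following steps, even if any number of other jobs run beside it (Theorem 4.1). In particular, a $\sqrt\tau$ speedup is impossible for deterministic methods.

2. **A construction that hides curvature.** We build a self-concordant function containing a long, stiff chain of coordinates that is invisible in the Hessian until the algorithm reaches it (Proposition A.2).

3. **Tightness.** For a constant delay, a blocking path-following method matches the lower bound within $O(\log\tau)$ (Theorem 4.2). Unlimited pipelining therefore gains at most this factor.

## 2 Problem Setup

We minimize a convex function $f$ with open domain in $\mathbb R^d$, starting from $x_0\in\operatorname{dom}f$. Time is divided into ticks. At the start of each tick, the algorithm may send up to $k$ arbitrary points to each kind of client.

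- A **gradient client** returns $f(x)$ and $\nabla f(x)$ after one tick.
- A **curvature client** returns $f(x)$, $\nabla f(x)$ and a factorized $\nabla^2f(x)$ after $\tau$ ticks.

A query outside the domain is reported as such. Other computation is free, and the output $\hat x$ may be any function of the replies received. Both the split-client scheme and blocking Lazy Hessian methods fit this protocol with $k=1$.

**Rounds.** We prove the lower bound for a stronger class. A *round algorithm* with durations $\tau_1,\dots,\tau_N$ spends $\tau_i$ ticks on gradient queries in round $i$. It then chooses up to $k\tau_i$ curvature queries, which are answered immediately.

With all $\tau_i=\tau$, a round algorithm can simulate $N\tau$ ticks of the protocol, because a curvature job sent during a round cannot finish before that round ends. Unequal durations cover a curvature client whose jobs take varying times.

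**A reference method.** Write $\|u\|_x=\langle\nabla^2f(x)u,u\rangle^{1/2}$, let $\|\cdot\|_x^*$ be the dual norm, and let $\lambda_f(x)=\|\nabla f(x)\|_x^*$. Algorithm 1 follows the minimizers of

$$f_t(x)=f(x)-(1-t)\langle\nabla f(x_0),x\rangle,\qquad 0\le t\le1 .$$

**Algorithm 1** Path following with a frozen metric

---

**Input:** $x_0$ and $\tau\ge2$. Set $s=\max\{16,(\tau/\log^2\tau)^{2/3}\}$ and return $\mathrm{Advance}(x_0,0,1)$.

$\mathrm{Advance}(x,t,t')$:

1. If $\mathrm{Center}(f_{t'},x)$ succeeds, return its point.
2. Otherwise set $t''=(t+t')/2$ and return $\mathrm{Advance}(\mathrm{Advance}(x,t,t''),t'',t')$.

$\mathrm{Center}(\varphi,x)$:

1. Set $\Delta=s$.
2. While $\Delta>16$:
   - Wait for $\nabla^2\varphi(x)$.
   - Replace $x$ by an approximate minimizer of $\varphi(y)+\frac{\Delta^2}{2s^3}\|y-x\|_x^2$, computed from gradients as in Lemma A.4. Fail if it is outside the domain.
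   - Replace $\Delta$ by $\max\{16,\Delta^4/(2s^3)\}$.
3. Take up to 600 damped Newton steps. Succeed at the first point with $\lambda_\varphi\le1/4$, and fail if there is none.

---

## 3 Related Work

**Lazy and delayed Hessians.** Doikov et al. (2023) and Chayti & Jaggi (2025) reach an $\varepsilon$-stationary point at cost $O(\tau+\sqrt\tau\,\varepsilon^{-3/2})$. Adil et al. (2025), up to logarithms, and Chen et al. (2026) reduce the factor $\sqrt\tau$ to $\tau^{1/3}$. Wu et al. (2026) prove the matching query trade-off. Zhang et al. (2026) give nearly matching bounds for convex problems. All of these assume a Lipschitz Hessian.

**Self-concordant minimization.** Path following halves the gap bound in $O(\sqrt\nu)$ Newton steps (Nesterov & Nemirovski, 1994). Dvurechensky & Nesterov (2024) use the family $f_t$ to minimize a general self-concordant function in $\tilde O(\sqrt{f(x_0)-f^\star})$ steps. Both use a fresh Hessian at every step.

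**Cheaper interior-point steps.** Low-rank updates exploit the structure of particular barriers (Karmarkar, 1984). Vladu (2023) obtains dimension-dependent bounds with gradients alone, assuming strong self-concordance. Xiong & Freund (2024) precondition a first-order conic solver with a central-path Hessian. Algorithm 1 combines this last idea with proximal steps solved using an old Hessian, as in Chen et al. (2026). It handles infeasible queries by a radial device in the spirit of Renegar (2016).

**Lower-bound techniques.** We use resisting rotations and functions whose gradients reveal one coordinate at a time (Nemirovski & Yudin, 1983; Arjevani et al., 2019; Carmon et al., 2020). Limiting each Hessian to one block of coordinates is also the strategy of Wu et al. (2026), and Zhang et al. (2026) adapt such chains to lazy Hessians.

**Summary.** To our knowledge, these works leave the cost of delay on self-concordant functions undetermined. The new ingredient here is the self-concordant block of Proposition A.2, which gives the sharp exponent.

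## 4 Theoretical Analysis

### 4.1 Assumptions

(A1) **Self-concordance:** $f$ is $C^3$ on its open convex domain, tends to $+\infty$ at its boundary, has a positive definite Hessian, and satisfies
$$|D^3f(x)[u,u,u]|\le2\|u\|_x^3 .$$

(A2) **Solvability:** $f$ has a minimizer $x^\star$, with value $f^\star$.

A function satisfying (A1) is a *$\nu$-barrier* if $\lambda_f(x)^2\le\nu$ throughout its domain.

### 4.2 Optimality Measure

We use the objective gap and its symmetrized version:

$$F_0=f(x_0)-f^\star,\qquad S_f(x)=\langle\nabla f(x),x-x^\star\rangle,\qquad S_0=S_f(x_0).$$

Both are affine invariant, and $f(x)-f^\star\le S_f(x)$. On our hard instances $F_0$ and $S_0$ agree within a constant factor.

The upper bound targets $\lambda_f\le1/4$. This implies $f-f^\star\le1/25$, and damped Newton steps converge quadratically from such a point.

### 4.3 Round Complexity

---

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix positive integers $k,\tau_1,\dots,\tau_N$, a dimension $d\ge20k\sum_i\tau_i$, and*

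$$S\ \ge\ C\Big(\sum_{i=1}^N\tau_i^{1/3}\Big)^2 .$$

*For every deterministic round algorithm with these parameters:*

*(a) There is an $f$ satisfying (A1)–(A2), with $S/5\le F_0\le S_0\le S$, on which the output satisfies $f(\hat x)-f^\star\ge\frac34F_0$.*

*(b) There are a compact convex body $X$, an $S$-barrier for $X$ minimized at $x_0$, and a known linear objective with the following property. When the algorithm queries the barrier, its output is either outside $X$ or has at least $3/4$ of the optimality gap of $x_0$.*

---

**Interpretation.** Path following needs about $\sqrt S$ Newton steps. The theorem says that a round of duration $\tau_i$ replaces at most $O(\tau_i^{1/3})$ of them. The number of clients affects only the dimension.

**Idea of the proof.** Each round faces a block of $m^3\approx\tau_i$ coordinates, in which the last coordinate must follow the first up to a constant lag. To hide the block, we pad its Hessian at rest to a multiple $\Lambda I$ of the identity. The padding costs about $\sqrt{\Lambda m^3}$ in function value per unit of movement.

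A chain stiff enough to transmit the movement has $\Lambda\approx m^3$. Used directly, it gives only the time bound $\sqrt{\tau S}$. We instead give this chain a weight that is about $m^{-2}$ at rest and becomes of order one when the block moves.

A small weight destroys self-concordance, and a second, softer chain restores it. Then $\Lambda\approx m$, and the two chains and the padding each cost $O(m^2)$ per unit of movement. The proof is in Appendices A.2–A.4.

### 4.4 Wall-Clock Complexity

---

**Theorem 4.2.** *Under (A1)–(A2), for $\tau\ge2$, Algorithm 1 returns a point with $\lambda_f\le1/4$ in time*

$$O\big((\tau+\tau^{2/3}\sqrt{S_0})\log\tau\big).$$

*Its time is also $O\big((\tau+\tau^{2/3}\sqrt{F_0})\log\tau\,\log(2+S_0)\big)$.*

*For a $\nu$-barrier $\Psi$ of a compact body, consider $\psi_t=t\langle c,\cdot\rangle+\Psi$. Applied to $\psi_{2t}$ from a point with $\lambda_{\psi_t}\le1/4$, the algorithm takes time $O((\tau+\tau^{2/3}\sqrt\nu)\log\tau)$.*

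---

**Corollary 4.3.** *Let $T_k(\tau,S)$ be the least time in which a deterministic algorithm guarantees $f(\hat x)-f^\star\le1/25$ in every dimension, for all $f$ satisfying (A1)–(A2) with $S_0\le S$. For all $k\ge1$, $\tau\ge2$ and $S\ge1$,*

$$c_1\big(\tau+\tau^{2/3}\sqrt S\big)\ \le\ T_k(\tau,S)\ \le\ c_2\big(\tau+\tau^{2/3}\sqrt S\big)\log\tau ,$$

*where $c_1,c_2>0$ are absolute constants.*

The proofs are in Appendices A.5–A.7. For $S\ge\tau^{2/3}$ the comparison is as follows.

| Method | Wall-clock time |
|---|---|
| Path following with a fresh Hessian at each step | $\tilde O(\tau\sqrt S)$ |
| Algorithm 1, with one blocking curvature client | $O(\tau^{2/3}\sqrt S\log\tau)$ |
| Any deterministic method, with any number of clients | $\Omega(\tau^{2/3}\sqrt S)$ |

## 5 Limitations and Future Work

- **Randomization.** The lower bound is for deterministic algorithms. Whether randomization improves the exponent is open.
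- **Dimension and structure.** The dimension of the hard instance is proportional to the query budget. Faster methods may exist in small dimension or for particular barriers.
- **Logarithms.** Corollary 4.3 leaves a factor $\log\tau$. For barriers, we bound one constant-factor reduction of the gap, and we do not prove that this cost recurs $\log(1/\varepsilon)$ times.
- **Irregular delays.** Theorem 4.1 allows any schedule, but we prove a matching upper bound only for constant delay.
- **Practice.** We assume exact arithmetic, have not optimized constants, and report no experiments.

## 6 Conclusion

Gradient work can offset a polynomial part of the curvature delay without a Lipschitz Hessian or a preferred norm. On self-concordant functions, the best dimension-free deterministic speedup is $\tau^{1/3}$, up to a logarithm. This limit comes from the latency of a curvature job, so adding curvature clients does not remove it.

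## A Missing Proofs

### A.1 Self-Concordance Preliminaries

We write $|\cdot|$ for the Euclidean norm and

$$V(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

The following facts are standard (Nesterov, 2018, Chapter 5).

Self-concordance is preserved by sums, affine substitutions, multiplication by a factor at least one, addition of convex quadratics, Legendre conjugation, and partial minimization with an attained minimum. If the third-derivative inequality holds with a constant $\kappa$ in place of $2$, multiplying the function by at least $\kappa^2/4$ restores the constant $2$. A function satisfying (A1) that is bounded below attains its minimum.

Let $r=\|y-x\|_x$ and $\lambda=\lambda_f(x)$.

- **(S1)** If $r<1$, then $y\in\operatorname{dom}f$, $\ (1-r)\|\cdot\|_x\le\|\cdot\|_y\le\|\cdot\|_x/(1-r)$, and $V(y,x)\le-r-\log(1-r)$.
- **(S2)** $V(y,x)\ge r-\log(1+r)\ge r/2-1/5$.
- **(S3)** $\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge r^2/(1+r)\ge r-1$. By conjugacy, this also holds with $r$ replaced by $\|\nabla f(y)-\nabla f(x)\|_x^*$.
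- **(S4)** A damped Newton step decreases $f$ by at least $\lambda-\log(1+\lambda)$. If $\lambda<1$, then $\|x-x^\star\|_x\le\lambda/(1-\lambda)$ and $f(x)-f^\star\le-\lambda-\log(1-\lambda)$.
- **(S5)** For a $\nu$-barrier $\Psi$, the minimizer of $t\langle c,\cdot\rangle+\Psi$ has optimality gap at most $\nu/t$ for the objective $\langle c,\cdot\rangle$.

In Appendices A.2–A.4, $D^j\varphi$ denotes the $j$-th derivative of $\varphi$ along a fixed direction.

### A.2 A Chain of Relative Entropies

For $a,b>0$ let $\mathrm{KL}(a,b)=a\log(a/b)-a+b$. We have $0\le\mathrm{KL}(a,b)\le(a-b)^2/b$, so the value and gradient vanish when $a=b$. For $0<\gamma\le1$ and $w=(w_0,\dots,w_n)>0$, define

$$\Phi_\gamma(w)=\sum_{j=1}^n\mathrm{KL}(\gamma w_{j-1}+1,\ w_j).$$

**Lemma A.1.** *The function $\Phi_\gamma$ is convex. For a direction $\dot w$, put $\rho_j=\dot w_j/w_j$. Then*

$$\max_j\rho_j^2\le\rho_0^2+D^2\Phi_\gamma,\qquad |D^3\Phi_\gamma|\le3\max_j|\rho_j|\cdot D^2\Phi_\gamma .$$

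The second inequality is a compatibility bound of the kind used by Nesterov & Nemirovski (1994). The first lets the chain control every coordinate without a separate logarithmic barrier for each.

*Proof.* With $\alpha=\dot a/a$ and $\rho=\dot b/b$, differentiation gives

$$D^2\mathrm{KL}=a(\rho-\alpha)^2,\qquad D^3\mathrm{KL}=-a(\rho-\alpha)^2(\alpha+2\rho).\tag{1}$$

In term $j$, let $a_j=\gamma w_{j-1}+1$ and $\theta_j=1/a_j\in(0,1)$. Then $\alpha_j=(1-\theta_j)\rho_{j-1}$. Convexity and the second inequality follow from (1).

Put $\xi_j=\sqrt{a_j}(\rho_j-\alpha_j)$, so that $D^2\Phi_\gamma=\sum_j\xi_j^2$ and

$$\rho_j=(1-\theta_j)\rho_{j-1}+\sqrt{\theta_j}\,\xi_j .$$

Since $(1-\theta_j)^2+\theta_j\le1$, Cauchy–Schwarz gives $\rho_j^2\le\rho_{j-1}^2+\xi_j^2$. Summing proves the first inequality. $\square$

### A.3 One Block

Coordinates are indexed from $0$. Let $E_j$ be the set of vectors whose coordinates with index greater than $j$ vanish.

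**Proposition A.2.** *Let $m\ge2$ be an integer, $n=m^3$ and $C_1=675$. There is a function $h_m$ on an open subset of $\mathbb R^{n+1}$ that satisfies (A1) and the following properties.*

- *(H1) $h_m(0)=0$, $\nabla h_m(0)=0$, and $\nabla^2h_m(0)$ is a multiple of the identity.*
- *(H2) If $z\in E_j\cap\operatorname{dom}h_m$ with $j\ge0$, then $\nabla h_m(z)\in E_{j+1}$.*
- *(H3) Every $z\in\operatorname{dom}h_m$ has $z_0<z_n+4$.*
- *(H4) $h_m(u\mathbf 1)\le C_1m^2u$ for all $u\ge0$.*

*Proof.* Define

$$\sigma_j(z)=3+\frac jn+z_j-z_0,\qquad \Omega=\{z:\ z_j>-1\text{ and }\sigma_j(z)>0\text{ for }0\le j\le n\}.$$

The domain will be $\Omega$. It contains $u\mathbf 1$ for all $u\ge0$, and $\sigma_n>0$ gives (H3).

**Step 1: the soft chain.** Let

$$B(z)=z_0-\log(1+z_0)+\Phi_{1-1/m}\big(m(\mathbf 1+z)\big).$$

Its $j$-th entropy term is $\mathrm{KL}(m+(m-1)z_{j-1},\,m+mz_j)$. The value and gradient of this term vanish when $z_{j-1}=z_j=0$. Along a direction $\dot z$, Lemma A.1 gives

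$$\max_j\frac{\dot z_j^2}{(1+z_j)^2}\le D^2B,\qquad |D^3B|\le3(D^2B)^{3/2}.\tag{2}$$

By (1) and the upper bound on $\mathrm{KL}$,

$$D^2B(0)=\dot z_0^2+m\sum_{j=1}^n\big(\dot z_j-(1-\tfrac1m)\dot z_{j-1}\big)^2\le(1+4m)|\dot z|^2,\tag{3}$$

$$B(u\mathbf 1)\le u+\frac{nu^2}{m(1+u)}\le(1+m^2)u .\tag{4}$$

**Step 2: the stiff chain.** Let $A(z)=\Phi_1(n\sigma(z))$. The two arguments of its $j$-th term differ by $n(z_{j-1}-z_j)$. Hence that term and its gradient vanish whenever $z_{j-1}=z_j$. In particular $A(u\mathbf 1)=0$ and $\nabla A(0)=0$. By (1),

$$D^2A(0)=\sum_{j=1}^n\frac{n(\dot z_j-\dot z_{j-1})^2}{3+j/n}\le\frac{4n}3|\dot z|^2 .\tag{5}$$

Let $R=\max_j|\dot z_j-\dot z_0|/\sigma_j$. Since $\sigma_0\equiv3$, Lemma A.1 applies with $\rho_0=0$ and gives

$$R^2\le D^2A,\qquad |D^3A|\le3R\,D^2A .\tag{6}$$

**Step 3: weighting the stiff chain.** Let $\Gamma:\mathbb R\to\mathbb R$ be the Legendre conjugate of $-\log p-\log(1-p)$. It is self-concordant. Its derivative $p=\Gamma'(q)\in(0,1)$ solves $q=\frac1{1-p}-\frac1p$, and $\Gamma''=(p^{-2}+(1-p)^{-2})^{-1}$. Consequently,

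$$\Gamma''\le(\Gamma')^2,\qquad \Gamma'(q)\ge\tfrac12\ \text{ for }q\ge0,\qquad \Gamma'(-m^2)\le m^{-2}.\tag{7}$$

Set

$$q(z)=A(z)+m^2(z_0-1),\qquad W(z)=\Gamma(q(z))-\Gamma(-m^2)-m^2\Gamma'(-m^2)\,z_0 .$$

Then $W$ is convex, $W(0)=0$ and $\nabla W(0)=0$, so $W\ge0$. Its derivatives are

$$D^2W=\Gamma''(Dq)^2+\Gamma'D^2A,$$

$$D^3W=\Gamma'''(Dq)^3+3\Gamma''\,Dq\,D^2A+\Gamma'D^3A .$$

Using (5), (7) and $0<\Gamma'<1$, we obtain

$$D^2W(0)\le(1+\tfrac43m)|\dot z|^2,\qquad W(u\mathbf 1)\le m^2u .\tag{8}$$

**Step 4: self-concordance of $B+W$.** Let $\eta^2=D^2B+D^2W$. We claim that $R\le3\eta$ throughout $\Omega$.

- If $z_0\ge1$, then $q\ge0$. By (6) and (7), $R^2\le D^2A\le2\Gamma'D^2A\le2\eta^2$.
- If $z_0<1$, then $\sigma_j\ge2+z_j\ge\max\{1,1+z_j\}$. By (2), $|\dot z_j|\le(1+z_j)\eta$ and $|\dot z_0|\le2\eta$. Hence $R\le3\eta$.

The three terms of $D^3W$ therefore satisfy

$$|\Gamma'''(Dq)^3|\le2\big(\Gamma''(Dq)^2\big)^{3/2}\le2\eta^3,$$

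$$|3\Gamma''Dq\,D^2A|\le3\big(\sqrt{\Gamma''}\,|Dq|\big)\big(\Gamma'D^2A\big)\le3\eta^3,$$

$$|\Gamma'D^3A|\le3R\,\Gamma'D^2A\le9\eta^3 .$$

Together with (2), this gives $|D^3(B+W)|\le17\eta^3$. The Hessian is positive definite by (2).

On approach to a boundary point of $\Omega$, some $1+z_j$ or some $\sigma_j$ tends to zero. The first argument of every entropy term is at least one, so $B\to\infty$ in the first case, and $A\to\infty$ and $W\to\infty$ in the second. Since $75\ge17^2/4$, the function $75(B+W)$ satisfies (A1).

**Step 5: padding the Hessian at the origin.** The formulas above show that $\nabla^2(B+W)(0)$ is tridiagonal. By (3) and (8), it is at most $7mI$. Thus

$$Q=8mI-\nabla^2(B+W)(0)$$

is tridiagonal, and $0\prec Q\preceq8mI$. Let

$$\chi(y)=\sqrt{1+|y|^2}-1-\log\frac{1+\sqrt{1+|y|^2}}2 .$$

Up to an additive constant, $\chi(y)=\min_{t>|y|}\{t-\log(t^2-|y|^2)\}$. This is a partial minimum of the Lorentz-cone barrier plus a linear term, so $\chi$ is self-concordant. Also $0\le\chi(y)\le|y|$ and $\nabla^2\chi(0)=I/2$. Define

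$$h_m(z)=75\big(B(z)+W(z)+2\chi(Q^{1/2}z)\big).$$

This function satisfies (A1), and (H1) holds with $\nabla^2h_m(0)=600mI$.

For (H2), let $z\in E_j$. In both $A$ and $B$, the entropy terms with index at least $j+2$ have zero gradient. All other terms depend only on $z_0,\dots,z_{j+1}$. The gradient of $W$ is a combination of $\nabla A$ and the coordinate vector $e_0$. The gradient of $\chi(Q^{1/2}z)$ is a multiple of $Qz\in E_{j+1}$. This proves (H2).

Finally, $2\chi(uQ^{1/2}\mathbf 1)\le2u\sqrt{8m(n+1)}\le6m^2u$, because $n\ge8$. Adding (4) and (8) gives $h_m(u\mathbf 1)\le75\cdot9m^2u$, which is (H4). $\square$

### A.4 Proof of Theorem 4.1

By translation, take $x_0=0$.

**Joining the blocks.** Let $m_i=\lfloor\tau_i^{1/3}\rfloor+1$ for $i\le N$, and let $m_{N+1}=2$. Put

$$K_0=0,\qquad K_i=K_{i-1}+m_i^3,\qquad K=K_{N+1},\qquad M=\sum_{i=1}^{N+1}m_i\le4\sum_{i=1}^N\tau_i^{1/3}.$$

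Note that $m_i^3\ge\tau_i+1$ for $i\le N$. For $v\in\mathbb R^{K+1}$ define

$$J(v)=\sum_{i=1}^{N+1}h_{m_i}\big((v_{K_{i-1}},\dots,v_{K_i})/m_i\big).$$

Consecutive blocks share one coordinate. The function $J$ satisfies (A1), has minimum $J(0)=0$, and has a diagonal Hessian $H=\nabla^2J(0)$. For $v\in\operatorname{dom}J$ and $u\ge0$, Proposition A.2 gives:

- **(J1)** If $v\in E_j$, then $\nabla J(v)\in E_{j+1}$.
- **(J2)** If $v\in E_{K_i-1}$, then $\nabla^2J(v)-H$ is supported on rows and columns $0,\dots,K_i$. Indeed, every later block is evaluated at its origin.
- **(J3)** $v_0<v_K+4M$, and $J(u\mathbf 1)\le C_1Mu$.

For a matrix $U=[u_0,\dots,u_K]$ with orthonormal columns in $\mathbb R^d$, set

$$G(y)=J(H^{-1/2}U^\top y)+\tfrac12\big(|y|^2-|U^\top y|^2\big),\qquad \ell(y)=H_{00}^{-1/2}\langle u_0,y\rangle .$$

Then $G$ satisfies (A1) and has minimum $G(0)=0$. With $v=H^{-1/2}U^\top y$,

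$$\nabla G(y)=y+UH^{-1/2}\big(\nabla J(v)-Hv\big),$$

$$\nabla^2G(y)=I+UH^{-1/2}\big(\nabla^2J(v)-H\big)H^{-1/2}U^\top .$$

By (J1), if $U^\top y\in E_j$, then a gradient reply at $y$ depends only on $u_0,\dots,u_{j+1}$. By (J1) and (J2), if $U^\top y\in E_{K_i-1}$, then a curvature reply depends only on $u_0,\dots,u_{K_i}$. Both statements include the reply that $y$ is outside the domain.

**The resisting rotation.** Fix $u_0$ in advance, so that $\ell$ is known. Choose each later column when it is needed, orthogonal to all earlier columns and to all queries made so far, including the current batch.

Suppose $u_0,\dots,u_{K_{i-1}}$ are fixed at the start of round $i$. One new column suffices to answer all the gradient queries of a tick. After $\tau_i$ ticks, the last fixed index is $K_{i-1}+\tau_i\le K_i-1$. We can therefore answer the whole curvature batch by fixing the columns up to $u_{K_i}$.

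After round $N$, choose the remaining columns orthogonal also to the output $\hat x$. There are at most $2k\sum_i\tau_i$ queries, and $K\le8\sum_i\tau_i+8$, so the assumed dimension suffices. Every reply agrees with the final function $G$, and $\langle u_K,\hat x\rangle=0$. By (J3),

$$\hat x\notin\operatorname{dom}G\quad\text{or}\quad\ell(\hat x)<4M .\tag{9}$$

On the other hand, for $u\ge0$ the point $y_u=uUH^{1/2}\mathbf 1$ satisfies

$$\ell(y_u)=u,\qquad G(y_u)\le C_1Mu .\tag{10}$$

In both instances below, each reply can be computed from the same kind of reply for $G$. Thus (9) applies to both.

**Part (a).** Take

$$f=G+\tfrac{C_1}2(\ell-40M)^2 .$$

Then $f(0)=800C_1M^2$. By (10), $0\le f^\star\le40C_1M^2$, and by (9), $f(\hat x)\ge648C_1M^2$. Hence

$$f(\hat x)-f^\star\ge608C_1M^2\ge\tfrac34F_0,\qquad F_0\ge760C_1M^2 .$$

The inequality $f(x^\star)\le f(0)$ gives $\ell(x^\star)\le80M$. Therefore $S_0=40C_1M\,\ell(x^\star)\le3200C_1M^2$.

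For $C$ large enough, the known factor $S/(3200C_1M^2)$ is at least one. Using $f$ multiplied by this factor proves (a).

**Part (b).** Let $\beta=17C_1M^2$ and $X=\{G\le\beta\}$, which is compact by (S2). We use the standard level-set barrier (Nesterov, 2018, §5.1),

$$\Psi=S\varphi,\qquad\varphi=-\log(\beta-G).$$

To check it, put $a=DG/(\beta-G)$ and $b^2=D^2G/(\beta-G)$ with $b\ge0$. Then $D\varphi=a$ and $D^2\varphi=a^2+b^2$. Since $0<\beta-G\le\beta$,

$$|D^3\varphi|=\Big|2a^3+3ab^2+\frac{D^3G}{\beta-G}\Big|\le2(1+\sqrt\beta)(a^2+b^2)^{3/2}.$$

Hence $\Psi$ is an $S$-barrier once $S\ge(1+\sqrt\beta)^2$, which holds for $C$ large enough. Its minimizer is $0$.

Take the objective $-\ell$. By (10), $\max_X\ell\ge16M$, while (9) gives $\ell(\hat x)<4M$ if $\hat x\in X$. This proves (b). $\square$

### A.5 Progress with One Hessian

The first lemma is elementary. For barriers, comparisons of this kind in terms of $\nu$ are classical.

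**Lemma A.3.** *Under (A1), for all $x,y\in\operatorname{dom}f$ and all $u$,*

$$\|u\|_x\le\big(8V(y,x)+3\big)\|u\|_y .$$

*Proof.* Subtract the tangent at $x$, so that $f=V(\cdot,x)$. Scale $u$ so that $\|u\|_y=1/2$, and choose its sign so that $\langle\nabla f(y),u\rangle\le0$. By (S1), $f(y+u)\le f(y)+1/5$. By (S2),

$$\|u\|_x\le\|y+u-x\|_x+\|y-x\|_x\le4f(y)+\tfrac65 .\qquad\square$$

**Lemma A.4.** *Let $16\le\Delta\le s$. Given $x$ and $\nabla^2f(x)$, a procedure with a prescribed number $O(s^{3/2}\log^2s)$ of gradient calls returns a point $y$ with the following property. If $S_f(x)\le\Delta$, then $y\in\operatorname{dom}f$ and*

$$S_f(y)\le0.3\,\Delta^4/s^3+1\le\max\{16,\Delta^4/(2s^3)\}.$$

*Proof.* Choose coordinates in which $x=0$ and $\nabla^2f(0)=I$. By (S3), $|x^\star|\le\Delta+1$. Set

$$\mu=\Delta^2/s^3\le1/\Delta,\qquad L=(16\Delta+3)^2,\qquad\mathcal K=\{w\in\operatorname{dom}f:V(0,w)\le2\Delta\}.$$

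Lemma A.3 gives $\nabla^2f\preceq LI$ on $\mathcal K$. By (S1), $\mathcal K$ stays at distance at least $L^{-1/2}$ from the boundary of the domain, so it is closed.

**The proximal point.** Let $y^\star$ minimize $f+\frac\mu2|\cdot|^2$. Then $\nabla f(y^\star)=-\mu y^\star$, so

$$0\le S_f(y^\star)=\mu\langle y^\star,x^\star-y^\star\rangle\le\tfrac\mu4|x^\star|^2\le0.3\,\Delta^4/s^3 .$$

Nonnegativity of this inner product gives $|y^\star|\le\Delta+1$ and $|x^\star-y^\star|\le\Delta+1$. Moreover $V(0,y^\star)\le f(0)-f(y^\star)\le\Delta$, so $y^\star\in\mathcal K$.

Suppose $|y-y^\star|\le\eta:=1/(10L\Delta)$. By (S1), $y\in\operatorname{dom}f$ and $|\nabla f(y)-\nabla f(y^\star)|\le4L\eta$. Hence

$$S_f(y)-S_f(y^\star)\le4L\eta(\Delta+2)+\mu(\Delta+1)\eta\le1 .$$

It remains to find such a $y$.

**A smooth surrogate.** For $y\in\mathbb R^d$, the map $\theta\mapsto V(0,\theta y)$ has derivative $\theta\|y\|_{\theta y}^2\ge0$. Let $\theta(y)>0$ be the largest $\theta\le1$ with $\theta y\in\mathcal K$. Define

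$$g_\theta(y)=f(0)-2\Delta+\frac{f(\theta y)-f(0)+2\Delta}{\theta},\qquad g=\inf_{0<\theta\le1}g_\theta .$$

As a perspective function, $g_\theta(y)$ is jointly convex in $(y,1/\theta)$, so $g$ is convex. Since $\partial_\theta g_\theta(y)=(V(0,\theta y)-2\Delta)/\theta^2$, the infimum is attained at $\theta(y)$. Thus $g$ is finite everywhere and equals $f$ on $\mathcal K$.

At each $y$, the function $g_{\theta(y)}$ touches $g$ from above and has Hessian at most $LI$ there. Therefore $g$ is differentiable, with

$$\nabla g(y)=\nabla f(\theta(y)y).$$

For the same reason, the upper symmetric second derivative of $g$ along every unit direction is at most $L$. By Schwarz's convexity criterion, $\frac L2|\cdot|^2-g$ is convex, so $\nabla g$ is $L$-Lipschitz.

One gradient call tests membership in $\mathcal K$. Run $b$ bisection steps for $\theta(y)$, and evaluate $\nabla f$ at the endpoint inside $\mathcal K$. This gives $\nabla g(y)$ with error at most $L|y|2^{-b}$.

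**Acceleration.** The function $\phi=g+\frac\mu2|\cdot|^2$ is $\mu$-strongly convex and $(L+\mu)$-smooth. Its minimizer is $y^\star$, and $\phi(0)-\phi(y^\star)\le\Delta$. Let $\zeta=\sqrt{\mu/(L+\mu)}$, so that $1/\zeta=O(s^{3/2})$.

Run the accelerated gradient method from $0$, with step $1/(L+\mu)$ and momentum $(1-\zeta)/(1+\zeta)$. For gradient errors $e_i$, Schmidt et al. (2011, Proposition 4) prove

$$\sqrt{\phi(y_j)-\phi(y^\star)}\le(1-\zeta)^{j/2}\Big(\sqrt{2(\phi(0)-\phi(y^\star))}+\sqrt{2/\mu}\sum_{i=1}^j|e_i|(1-\zeta)^{-i/2}\Big).$$

If all $|e_i|\le\eta\mu\zeta/8$, strong convexity then gives

$$|y_j-y^\star|\le2(1-\zeta)^{j/2}\sqrt{\Delta/\mu}+\eta/2 .$$

Thus $O(s^{3/2}\log s)$ iterations suffice. All parameters and their reciprocals are at most $s^{O(1)}$. By induction, the last bound keeps every iterate and extrapolated point within distance $s^{O(1)}$ of the origin. A fixed number $b=O(\log s)$ of bisection steps therefore achieves the required gradient accuracy. $\square$

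### A.6 Proof of Theorem 4.2

By Lemma A.4, if $S_\varphi(x)\le s$, then the loop in $\mathrm{Center}(\varphi,x)$ ends with $S_\varphi\le16$. By (S4), each damped Newton step with $\lambda_\varphi>1/4$ decreases $\varphi$ by more than $16/600$. The call therefore succeeds.

The loop has $O(\log\log s)$ iterations, and $s^{3/2}\log^2s=O(\tau)$. Every call, successful or not, takes time $O(\tau\log\log s)$.

**Lemma A.5.** *Let $\varphi$ and $\tilde\varphi$ satisfy (A1)–(A2) and differ by a linear function. Let $a$ and $\tilde a$ be their minimizers, and put $\delta=\langle\nabla\varphi(a)-\nabla\varphi(\tilde a),a-\tilde a\rangle$. If $\lambda_\varphi(x)\le1/4$, then $S_{\tilde\varphi}(x)\le2\delta+2$.*

*Proof.* Put $w=\nabla\varphi(a)-\nabla\varphi(\tilde a)$, so that $\nabla\tilde\varphi=\nabla\varphi+w$. By (S4) and (S1), $\|x-a\|_a\le1/2$ and $\|\nabla\varphi(x)\|_a^*\le3/8$. By (S3), both $\|a-\tilde a\|_a$ and $\|w\|_a^*$ are at most $\delta+1$. Hence

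$$S_{\tilde\varphi}(x)=\langle\nabla\varphi(x)+w,(x-a)+(a-\tilde a)\rangle\le\tfrac3{16}+\tfrac78(\delta+1)+\delta\le2\delta+2 .\qquad\square$$

**Counting failures.** The function $f_t=(1-t)f_0+tf_1$ is bounded below, so it has a minimizer $x(t)$. Let $p(t)=\langle\nabla f(x_0),x_0-x(t)\rangle$. For $t<t'$, the quantity in Lemma A.5 for the pair $f_t,f_{t'}$ is

$$\delta(t,t')=(t'-t)\big(p(t')-p(t)\big)\ge0 .$$

Thus $p$ is nondecreasing, with $p(0)=0$ and $p(1)=S_0$.

Every call $\mathrm{Advance}(x,t,t')$ starts with $\lambda_{f_t}(x)\le1/4$. Its centering attempt can fail only if $2\delta(t,t')+2>s$, which implies $\delta(t,t')>s/4$.

The intervals at recursion depth $j$ have length $2^{-j}$ and disjoint interiors. At most $\min\{2^j,\,4S_0/(s2^j)\}$ of them fail. Summing over $j$ gives at most $8\sqrt{S_0/s}$ failures. Each failure creates two further attempts, so the total time is

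$$O\big((1+\sqrt{S_0/s})\,\tau\log\log s\big)=O\big((\tau+\tau^{2/3}\sqrt{S_0})\log\tau\big).$$

**The bound in $F_0$.** Number the dyadic intervals $[t,t']$ at depth $j$ so that $1-t'=i2^{-j}$, with $i=0,1,\dots$. Convexity gives

$$f(x(t))-f(x(t'))\ge(1-t')\big(p(t')-p(t)\big)=i\,\delta(t,t').$$

The left sides sum to $F_0$. If $n_j$ intervals fail at this depth, then $n_j(n_j-1)s/8\le F_0$. Failures occur at only $O(\log(2+S_0))$ depths, which proves the second bound.

**Barriers.** Apply Lemma A.5 to $\psi_t$ and $\psi_{2t}$. By (S5), $\delta=t\langle c,a-\tilde a\rangle\le\nu$. The first bound therefore applies with $S_0\le2\nu+2$. $\square$

### A.7 Proof of Corollary 4.3

The upper bound follows from Theorem 4.2 and (S4).

For the lower bound, let $\xi=\sqrt{S/C}\,\tau^{-1/3}$. If $\xi\ge1$, apply Theorem 4.1(a) with $\lfloor\xi\rfloor$ rounds of duration $\tau$. An algorithm that stops within $\tau\lfloor\xi\rfloor$ ticks has error at least $3S/20>1/25$ on some instance.

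An algorithm that stops within $\tau-1$ ticks receives no Hessian. Consider the quadratic

$$\frac S2(v_0-1)^2+\frac{3S\tau}2\sum_{j=1}^{\tau}(v_j-v_{j-1})^2,\qquad v=U^\top y,$$

and add $\frac12(|y|^2-|U^\top y|^2)$. This function has $S_0=S$ and minimum zero, and its gradients reveal one column of $U$ per tick. The resisting rotation of Appendix A.4 forces $v_\tau=0$ at the output. The error is then at least $\frac S2\big((v_0-1)^2+3v_0^2\big)\ge3S/8$.

Combining the two cases gives

$$T_k(\tau,S)\ge\tau\max\{1,\lfloor\xi\rfloor\}\ge\tfrac13\big(\tau+\tau^{2/3}\sqrt{S/C}\big).\qquad\square$$
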